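# On the convergence of quantile closures: a short proof with explicit bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Quantile cuts are valid inequalities for a chance constrained problem in the space of its original variables. For feasible problems with finitely many scenarios and compact mixed integer convex constraint sets, Xie and Ahmed proved that the iterated quantile closures converge, in the Hausdorff metric, to the convex hull of the feasible region. We give a shorter proof under the same assumptions. It consists of one inequality, obtained by expanding a square, and an induction on the number of rounds. It needs no description of the closure, no limit set and no extreme points. In the same setting, the inequality also shows that the error after $r$ rounds is $O(r^{-1/2})$ when the constraints are mixed integer linear, with a constant that depends on the instance. For a pure integer problem in an $n$-dimensional ball of radius $R\ge1$ about the origin, it shows that $O(nR^2\log 2R)$ rounds produce the convex hull exactly.

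## 1 Introduction

In a chance constrained problem (CCP), a decision must satisfy a random system of constraints with probability at least $1-\epsilon$, where $\epsilon\in(0,1)$. With scenarios $i\in[N]:=\{1,\dots,N\}$ of probabilities $p_i$, the problem reads

$$\min_x\Big\{c^\top x:\ x\in S,\ \sum_{i:\,x\in\mathcal X^i}p_i\ge 1-\epsilon\Big\}.\tag{1}$$

Writing $\mathcal Z:=\{\mathcal C\subseteq[N]:\sum_{i\in\mathcal C}p_i\ge1-\epsilon\}$, its feasible region is

$$X=\bigcup_{\mathcal C\in\mathcal Z}\Big[S\cap\bigcap_{i\in\mathcal C}\mathcal X^i\Big].\tag{2}$$

The following assumptions are those of Xie and Ahmed [12], and they are in force throughout.

- The deterministic set $S=\{x\in\mathbb R^{n-\tau}\times\mathbb Z^\tau:G_0(x)\le0\}$ is nonempty and compact, and $G_0:\mathbb R^n\to\mathbb R^{m_0}$ is convex.
- Each scenario set $\mathcal X^i=\{x\in\mathbb R^{n-\tau}\times\mathbb Z^\tau:G_i(x)\le0\}$ is nonempty and compact, and $G_i:\mathbb R^n\to\mathbb R^{m_i}$ is convex.
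- The set $X$ is nonempty.

Minimizing a linear function over each scenario separately, and taking a quantile of the $N$ optimal values, gives a valid inequality for $X$ called a *quantile cut*. Luedtke [8] used these optimal values to build mixing inequalities, and Qiu, Ahmed, Dey and Wolsey [10] identified the quantile cut with a projection of the convex hull of the mixing relaxation. Imposing all quantile cuts and repeating gives the *quantile closures* $S^1,S^2,\dots$. The main theorem of [12] (Theorem 2 there) states that $S^r$ converges to $\operatorname{conv}(X)$.

The proof in [12] has four stages. It first describes each closure through the minimal subsets of $[N]$ that meet every member of $\mathcal Z$. It then obtains a limit from a theorem on nested convex sets. Next, it uses the invariance of this limit under the closure, which amounts to exchanging the closure with an infinite intersection. Finally, it shows by a covering argument that the extreme points of the limit are feasible, and concludes by Minkowski's theorem. Related limit theorems were obtained by Owen and Mehrotra [9] for split closures and by Averkov [1] for more general closures.

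Our proof uses none of these stages. It rests on one observation. If an infeasible point $x$ survives a round, then the previous closure contains a point at which $\|\cdot\|^2+f$ is larger than at $x$, by an amount that does not depend on the convex function $f$. Adding up these gains over $r$ rounds bounds the distance from $x$ to $\operatorname{conv}(X)$. We obtain the following results.

1. We reprove the convergence theorem in full generality (Theorem 1). The external tools are the existence of subgradients and elementary facts about compact and convex sets.
2. For mixed integer linear constraints, we bound the error by $O(r^{-1/2})$, with an instance-dependent constant (Corollary 1).
3. For pure integer problems, we recover the finite convergence theorem of [12] with a bound on the number of rounds. The bound is polynomial in $n$ and in the radius of a ball containing $S$, and it does not depend on the scenarios (Theorem 2). Determining this *quantile rank* for structured problems is proposed as a research direction in [12].

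The method has precedents. Controlling successive relaxations by Euclidean balls that enclose them comes from the work of Kojima and Tunçel [6] and Kojima and Takeda [5] on nonconvex quadratic systems. The closest argument we know is that of Bhardwaj and Narayanan [2] for split rank. They use the gap between a convex function and its tangent, on the two branches of a split, to improve an upper bound on that function in every round. Lemma 1 below is an instance of the same mechanism, with the squared norm supplying the gap and a scenario set replacing the split. Inequality (6) is the device familiar from the proof of Korovkin's theorem [7]. Combining geometric progress with a determinant estimate, as in Theorem 2, is standard in rank bounds; see [3]. Our contribution is to apply these ideas directly to the definition of a quantile cut.

Section 2 fixes the definitions, and Section 3 proves convergence. Section 4 derives the two quantitative refinements. For completeness, Section 5 proves the finite description of [12], which is not used elsewhere in this paper. Section 6 concludes.

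## 2 Quantile cuts and quantile closure

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}$ for the Euclidean distance. Let $P:=\operatorname{conv}(S)$, and fix $R\ge1$ such that $\|x\|\le R$ on $S$.

**Definition 1** For a compact set $K\subseteq\mathbb R^n$ and $\alpha\in\mathbb R^n$, let

$$\beta_i^\alpha(K):=\min\{\alpha^\top u:u\in K\cap\mathcal X^i\},\qquad \beta_q^\alpha(K):=\min_{\mathcal C\in\mathcal Z}\max_{i\in\mathcal C}\beta_i^\alpha(K),$$

where $\min\emptyset=+\infty$. The inequality $\alpha^\top x\ge\beta_q^\alpha(K)$ is a *quantile cut*. The *quantile closures* are given by $S^0:=S$ and

$$S^{r+1}:=\{x\in\mathbb R^n:\alpha^\top x\ge\beta_q^\alpha(S^r)\ \text{ for all }\alpha\in\mathbb R^n\}.$$

Points of $P$ satisfy $G_0\le0$ by convexity, and points of $\mathcal X^i$ satisfy the integrality restrictions. Hence

$$P\cap\mathcal X^i\subseteq S\qquad\text{for all }i\in[N].\tag{3}$$

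We first check that the closures are valid relaxations.

**Proposition 1** *For every $r\ge0$, the set $S^{r+1}$ is compact and convex, and*

$$\operatorname{conv}(X)\subseteq S^{r+1}\subseteq\operatorname{conv}(S^r\cap S)\subseteq P.$$

*Proof* Assume inductively that $S^r$ is compact and $X\subseteq S^r\subseteq P$, as is true for $r=0$. The set $S^{r+1}$ is closed and convex by definition. A point $x\in X$ lies in $S^r\cap\mathcal X^i$ for all $i$ in some $\mathcal C\in\mathcal Z$, so it satisfies every cut. This gives the first inclusion. By (3), $S^r\cap\mathcal X^i\subseteq S^r\cap S$, and so $\beta_q^\alpha(S^r)\ge\min\{\alpha^\top u:u\in S^r\cap S\}$. Thus $S^{r+1}$ satisfies every linear inequality valid for the compact set $S^r\cap S$, which gives the second inclusion. The third is immediate. $\square$

Let $d(x):=\operatorname{dist}(x,\operatorname{conv}(X))$, a continuous convex function on $\mathbb R^n$. By Proposition 1, the Hausdorff distance we must estimate is

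$$d_H(S^r,\operatorname{conv}(X))=\max_{x\in S^r}d(x)\qquad(r\ge1).\tag{4}$$

## 3 Convergence of quantile closures

We measure infeasibility by applying the quantile of Definition 1 to distances.

**Definition 2** The *violation* of $x\in\mathbb R^n$ is

$$v(x):=\min_{\mathcal C\in\mathcal Z}\max_{i\in\mathcal C}\operatorname{dist}(x,\mathcal X^i).$$

The function $v$ is continuous. By (2) and (3), a point $x\in P$ has $v(x)=0$ exactly when $x\in X$.

Recall that a convex function $f:\mathbb R^n\to\mathbb R$ has a subgradient at every point $x$, that is, a vector $g$ with $f(u)\ge f(x)+g^\top(u-x)$ for all $u$ [11, Theorem 23.4].

**Lemma 1** *Let $f:\mathbb R^n\to\mathbb R$ be convex, $r\ge0$ and $x\in S^{r+1}$. Then some $u\in S^r\cap S$ satisfies*

$$\|x\|^2+f(x)+v(x)^2\le\|u\|^2+f(u).\tag{5}$$

*Proof* Let $g$ be a subgradient of $f$ at $x$, and put $\alpha:=-(2x+g)$. Since $x$ satisfies the quantile cut for $\alpha$, there is a $\mathcal C\in\mathcal Z$ with $\beta_i^\alpha(S^r)\le\alpha^\top x$ for all $i\in\mathcal C$. By Definition 2, some $i\in\mathcal C$ has $\operatorname{dist}(x,\mathcal X^i)\ge v(x)$. For this $i$, take $u\in S^r\cap\mathcal X^i$ with $\alpha^\top u\le\alpha^\top x$. Then $u\in S$ by (3), and

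$$\|u\|^2+f(u)-\|x\|^2-f(x)\ \ge\ (2x+g)^\top(u-x)+\|u-x\|^2\ \ge\ 0+v(x)^2.\qquad\square$$

The convergence theorem follows by induction.

**Theorem 1** *The closures $S^r$ converge to $\operatorname{conv}(X)$ in the Hausdorff metric. More precisely, for every $\delta>0$ there is an $L>0$ such that*

$$d_H(S^r,\operatorname{conv}(X))\le\delta+\frac{LR^2}{r}\qquad\text{for all }r\ge1.$$

*Proof* On the compact set $\{x\in P:d(x)\ge\delta\}$ the function $v$ is positive, so $d/v^2$ is bounded there by some $L>0$. Therefore

$$d(x)\le\delta+Lv(x)^2\qquad\text{for all }x\in P.\tag{6}$$

In other words, the convex function $\varphi:=(d-\delta)/L$ satisfies $\varphi\le v^2$ on $P$. We claim that

$$\|x\|^2+r\varphi(x)\le R^2\qquad\text{for all }r\ge0\text{ and }x\in S^r.\tag{7}$$

For $r=0$ this is the choice of $R$. If (7) holds for $r$ and $x\in S^{r+1}$, then Lemma 1 with $f=r\varphi$ gives a point $u\in S^r$ such that

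$$\|x\|^2+(r+1)\varphi(x)\ \le\ \|x\|^2+r\varphi(x)+v(x)^2\ \le\ \|u\|^2+r\varphi(u)\ \le\ R^2.$$

This proves (7). For $r\ge1$ it follows that $\varphi\le R^2/r$ on $S^r$, which by (4) is the stated bound. Letting $r\to\infty$ and then $\delta\to0$ gives the convergence. $\square$

This completes the proof of the main theorem. Compactness is what makes $R$ and $L$ finite, and Example 1 of [12] shows that convergence can fail without it.

## 4 Convergence rate and quantile rank

### 4.1 The mixed integer linear setting

The induction proving (7) works for every convex $\varphi:\mathbb R^n\to\mathbb R$ with $\varphi\le v^2$ on $P$. A sharper comparison of $d$ with $v$ therefore gives a rate. We use Hoffman's error bound [4]: if $Q=\{x:Ax\le b\}$ is nonempty, then there is a constant $H$ such that $\operatorname{dist}(x,Q)\le H\max_j(A_{j\cdot}x-b_j)^+$ for all $x$.

**Corollary 1** *If $d\le\gamma v$ on $P$ for some $\gamma>0$, then*

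$$d_H(S^r,\operatorname{conv}(X))\le\frac{\gamma R}{\sqrt r}\qquad\text{for all }r\ge1.$$

*Such a $\gamma$ exists whenever $G_0,G_1,\dots,G_N$ are affine.*

*Proof* (i) The bound follows from (7) with the convex function $\varphi=d^2/\gamma^2$.

(ii) Suppose that the mappings are affine. By compactness, $S$ and each $\mathcal X^i$ are finite unions of nonempty polytopes, and $P$ is a polytope. Hence $v$ is the minimum of finitely many functions

$$w(x)=\max_{i\in\mathcal C}\operatorname{dist}(x,F_i),$$

where $\mathcal C\in\mathcal Z$ and $F_i$ is one of the polytopes forming $\mathcal X^i$. It suffices to bound $d$ on $P$ by a multiple of each such $w$.

Let $Q:=P\cap\bigcap_{i\in\mathcal C}F_i$, a subset of $X$ by (3). If $Q$ is empty, then $w$ has a positive minimum on $P$, while $d$ is bounded on $P$. Otherwise, describe $Q$ by the inequalities of $P$ and of the $F_i$, scaled to have unit normals. A point $x\in P$ violates each of them by at most $w(x)$. Hoffman's bound then gives $d(x)\le\operatorname{dist}(x,Q)\le Hw(x)$. $\square$

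### 4.2 The pure integer setting

When $\tau=n$, the set $S$ is finite. Theorem 1 then shows that $S^r\cap S\subseteq\operatorname{conv}(X)$ for large $r$, and Proposition 1 gives $S^{r+1}=\operatorname{conv}(X)$. This is Theorem 3 of [12], deduced in essentially the same way as there. Lemma 1 also bounds the number of rounds.

**Theorem 2** *Suppose that $\tau=n$ and that $\|x\|\le R$ on $S$, where $R\ge1$. Then $S^{r+1}=\operatorname{conv}(X)$ for every integer*

$$r>4(n+1)R^2\log_2(2R).$$

*Proof* Put $\Delta:=2R$ and $\theta:=1+\Delta^{-2}$.

**Claim 1:** For all $r\ge0$ and $x\in S^r\cap S$, we have $\|x\|^2+\theta^rd(x)\le\Delta^2$.

*Proof* For $r=0$ the left side is at most $R^2+2R\le\Delta^2$. Assume the claim for $r$, and let $x\in S^{r+1}\cap S$. Then $x\in S^r\cap S$, trivially if $r=0$ and by Proposition 1 otherwise. Thus $\theta^rd(x)/\Delta^2\le1$.

If $x\in X$, then $d(x)=0$. If $x\notin X$, then $v(x)$ is a positive distance between two integer points, so $v(x)\ge1$. In both cases $\theta^rd(x)/\Delta^2\le v(x)^2$. Lemma 1 with $f=\theta^rd$ now gives $u\in S^r\cap S$ such that

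$$\|x\|^2+\theta^{r+1}d(x)\le\|x\|^2+\theta^rd(x)+v(x)^2\le\|u\|^2+\theta^rd(u)\le\Delta^2.\qquad\diamond$$

**Claim 2:** If $x\in S$ and $d(x)>0$, then $d(x)\ge\Delta^{1-n}$.

*Proof* Let $y$ be the point of $\operatorname{conv}(X)$ nearest to $x$. By Carathéodory's theorem, $y$ is a convex combination, with positive weights, of affinely independent points $x_0,\dots,x_k\in X$. By the minimality of $\|x-y\|$, the nonzero vector $x-y$ is orthogonal to their affine hull. In particular, $k\le n-1$.

Let $A$ be the integer matrix with columns $x_1-x_0,\dots,x_k-x_0$, and obtain $B$ from $A$ by appending the column $x-x_0$. Then

$$\det(B^\top B)=d(x)^2\det(A^\top A),$$

where an empty determinant equals $1$. The left side is a positive integer, and $\det(A^\top A)\le\Delta^{2k}$ by Hadamard's inequality. Hence $d(x)\ge\Delta^{-k}\ge\Delta^{1-n}$. $\diamond$

Bernoulli's inequality gives $\theta^{\Delta^2}\ge2$. For $r>(n+1)\Delta^2\log_2\Delta$ we therefore have $\theta^r>\Delta^{n+1}$, and Claim 1 yields $d<\Delta^{1-n}$ on $S^r\cap S$. By Claim 2, $S^r\cap S\subseteq\operatorname{conv}(X)$. Proposition 1 finishes the proof. $\square$

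For example, if $\tau=n$ and $S\subseteq\{0,1,\dots,M\}^n$ with $M\ge1$, we may take $R=M\sqrt n$. Then $O(n^2M^2\log(2nM))$ rounds suffice, whatever the scenarios and the risk level. We do not claim that this bound, or the rate in Corollary 1, is tight.

## 5 Finite description of the closures

The description from which the proof in [12] starts can be obtained on its own. The argument below is a condensed form of the separation argument given there. Let $\mathcal G$ be the family of inclusion-minimal subsets of $[N]$ that meet every $\mathcal C\in\mathcal Z$.

**Proposition 2** *(Theorem 1, [12]) For every $r\ge0$,*

$$S^{r+1}=\bigcap_{\mathbf g\in\mathcal G}\operatorname{conv}(U_{\mathbf g}),\qquad\text{where }U_{\mathbf g}:=\bigcup_{i\in\mathbf g}(S^r\cap\mathcal X^i).$$

*Proof* A point $x$ violates the cut for $\alpha$ exactly when $\{i:\beta_i^\alpha(S^r)>\alpha^\top x\}$ meets every $\mathcal C\in\mathcal Z$, that is, when this set contains some $\mathbf g\in\mathcal G$. So $x\notin S^{r+1}$ exactly when there are $\mathbf g\in\mathcal G$ and $\alpha$ with $\alpha^\top u>\alpha^\top x$ for all $u\in U_{\mathbf g}$. Each $U_{\mathbf g}$ is compact, possibly empty. By strict separation, such an $\alpha$ exists for a given $\mathbf g$ exactly when $x\notin\operatorname{conv}(U_{\mathbf g})$. $\square$

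## 6 Conclusion

For feasible CCPs with finitely many scenarios and compact mixed integer convex constraint sets, the convergence of the quantile closures follows from the invariant $\|x\|^2+r\varphi(x)\le R^2$. Each step of its proof uses a single quantile cut at each point. The same one-step inequality gives an $O(r^{-1/2})$ error bound for mixed integer linear problems, and a rank bound polynomial in $n$ and $R$ for pure integer problems. We leave open the best possible rate and the best possible rank bound.
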